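# The Minimax Cost of Bayesian Inference on Laplace-Privatized Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy (DP) protects a database by releasing a noisy statistic, so Bayesian inference from the release involves an integral over all databases. The particle filter of Chen, Sanghi and Awan approximates this integral by tempering the privacy budget $\epsilon$ and simulating a new database for every proposal. We determine, up to constant factors, how far this approach can be improved. We consider $n$ independent records, a model on the $d$-dimensional cube that is Lipschitz in total variation, and a Laplace release of a $k$-dimensional black-box statistic, with the release drawn from the model. For fixed $d$, $k$, $\epsilon\le1$ and a small fixed accuracy, we find the minimax number of evaluations of the statistic needed to compute a posterior mean or the marginal likelihood. (i) With only newly simulated databases, it has order $n^{\max\{k/2,\,dk/(d+k)\}}$, and two iterations attain it. (ii) Among all algorithms, it has the same order when $d\ge k$ and order $(n/\log n)^{k/2}$ when $d<k$. Thus reusing synthetic data saves at most a logarithmic factor in the worst case. By contrast, starting the schedule at a fixed fraction of $\epsilon$ can lose a polynomial factor.

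## 1 Introduction

Differential privacy (Dwork et al., 2006) limits what a published statistic reveals about any one individual. Its basic tool is the Laplace mechanism, which releases $s=S(x)+\xi$ for a database $x$, a statistic $S$ of bounded sensitivity, and independent noise $\xi$. An analyst with a prior on $\theta$ and a model for $x\mid\theta$ must integrate out $x$ to obtain the private posterior $\pi(\theta\mid s)$.

Several general methods target this posterior. (i) The rejection sampler of Gong (2022) draws from the prior and accepts according to the mechanism density. (ii) The data augmentation sampler of Ju et al. (2022) stores a synthetic database and updates one record at a time. (iii) The particle filter DP-PF of Chen, Sanghi and Awan (2025) runs the rejection step along an increasing schedule of privacy budgets, and uses each iteration to build the proposal for the next.

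The guarantees given for DP-PF concern a growing number of particles at a fixed sample size. Its authors choose the schedule heuristically and note that the cost rises with $n$ and $\epsilon$. They also list, as a limitation, that each synthetic database is generated without using earlier ones. This raises two questions: how much can a better schedule save, and how much more can be saved by reusing synthetic data?

**Our Contributions.** We answer both questions for the Laplace mechanism, in fixed dimensions, for Lipschitz models on a cube and releases drawn from the model. Cost is the number of evaluations of $S$, in the worst case over models and statistics. For fixed $\epsilon\le1$ and a small fixed accuracy, the orders are as follows.

| | $d<k$ | $d\ge k$ |
|---|---|---|
| Best algorithm | $(n/\log n)^{k/2}$ | $n^{dk/(d+k)}$ |
| Best algorithm using only new databases | $n^{k/2}$ | $n^{dk/(d+k)}$ |
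| Rejection sampling, or DP-PF with a fixed schedule and Gaussian kernel | at least $n^{(d+k)/2}$ | at least $n^{k}$ |

More specifically, we give

- lower bounds for all adaptive algorithms, including data augmentation, which hold even in one simple known model,
- a two-iteration filter that is optimal among methods using only new databases, with no identifiability or asymptotic normality assumption,
- a filter that partially refreshes its databases and is optimal among all methods, with no mixing assumption, and
- the sharp dependence on $\epsilon$ and on the accuracy $\alpha$, when $\epsilon\sqrt n$ is large and $1/\alpha$ is at most polynomial in $\epsilon\sqrt n$.

**Organization.** Section 2 sets up the problem and the measure of cost. Section 3 states the main theorem, then the algorithm, the upper and lower bounds, and the consequence for fixed schedules. Section 4 discusses limitations. Proofs are in Appendix A.

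**Related Work.** Work on the cost of such computations falls into two groups. The first studies particular methods. For approximate Bayesian computation, Barber et al. (2015) balance the bias of rejection sampling against its cost. Li and Fearnhead (2018) show that a well-placed proposal is efficient when the summaries obey a central limit theorem and the tolerance matches their sampling error. For privatized data, Xiong et al. (2023) develop simulation-based estimators, and Chang et al. (2026) apply Hamiltonian Monte Carlo. These works do not give lower bounds over all algorithms.

The second group gives such bounds for other problems. Chatterjee and Diaconis (2018) analyze importance sampling, and Block and Shetty (2026) treat all estimators based on independent draws from a fixed proposal. Closest to our question, Vence-Nogueira (2026) shows that sampling a Gaussian tilted by an arbitrary $L$-Lipschitz potential takes $\Theta(Le^{L^2/8})$ adaptive evaluations. Our analogue of $L$ is $\epsilon\sqrt n$. Our rates are polynomial in it because the release has fixed dimension and comes from the model. We know of no earlier matching bounds in this setting.

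Our algorithm takes its tempering from Chen, Sanghi and Awan and its rejection step from Gong. It also uses splitting (Kahn and Harris, 1951), the incremental weights of Del Moral et al. (2006), and Poisson resampling (Cąkała et al., 2021). The lower bound follows the hidden-bump method of information-based complexity (Novak, 1988), with a partition by the largest coordinate as in Karger et al. (1998). Hypercontractivity limits the quality of such partitions in the hashing bounds of Motwani et al. (2007). Here it controls the variance of a particle filter.

## 2 Background

This section fixes the notation and defines the computational problem. Throughout, $\|\cdot\|$ is the $\ell_1$-norm.

### 2.1 Differential Privacy

Two databases in $\mathcal X^n$ are *adjacent* if they differ in at most one record. The *sensitivity* of $S:\mathcal X^n\to\mathbb R^k$ is the supremum of $\|S(x)-S(x')\|$ over adjacent pairs. We scale $S$ to have sensitivity at most 1 and consider

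$$
\theta\sim\pi_0,\qquad x\mid\theta\sim f_\theta^{\,n},\qquad s=S(x)+\xi, \tag{1}
$$

where $\xi$ is independent with density $(\epsilon/2)^ke^{-\epsilon\|\xi\|}$. This release satisfies $\epsilon$-DP.

Let $\mu$ be the joint law of $(\theta,x)$, and put

$$
r_\beta(x)=e^{-\beta\|s-S(x)\|},\qquad Z=\int r_\epsilon\,d\mu .
$$

The private posterior is $r_\epsilon\,d\mu/Z$, and the marginal likelihood is $c_\epsilon(s)=(\epsilon/2)^kZ$.

### 2.2 Particle Filters and Their Cost

At an intermediate budget $\beta$, DP-PF resamples and perturbs a parameter $\theta$, simulates $x\sim f_\theta^{\,n}$, accepts with probability $r_\beta(x)$, and reweights. One evaluation of $S(x)$ gives the mechanism density at $x$ for every budget, so we count these evaluations. We assume the following:

- **A.1** The prior is a known distribution on $\Theta=[0,1]^d$. In particular, we can compute the mass of a subcube and sample within it.
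- **A.2** Records can be drawn from any $f_\theta$, and $\mathrm{TV}(f_\theta,f_{\theta'})\le\|\theta-\theta'\|$.
- **A.3** The statistic has sensitivity at most 1 and is accessible only through evaluations.
- **A.4** The release is generated by (1).

There are two tasks. The *posterior task* is to estimate $\mathbb E[\varphi(\theta,x)\mid s]$ to within $\alpha$, for a given $\varphi$ with values in $[0,1]$. The *evidence task* is to estimate $c_\epsilon(s)$ to within $\alpha\,c_\epsilon(s)$.

**Definition (Minimax Cost).** For either task, $Q_{\rm all}$ is the least $Q$ for which some algorithm with at most $Q$ evaluations succeeds with probability at least $2/3$ on every instance satisfying A.1–A.4. The probability is over the release and the algorithm. The evaluated databases may be chosen adaptively in any way.

An algorithm is *fresh* if every evaluation consists of choosing $\theta$ and receiving $(x,S(x))$ for a new draw $x\sim f_\theta^{\,n}$. The minimax cost over fresh algorithms is $Q_{\rm fresh}$.

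Rejection sampling is fresh, and so is DP-PF with any schedule, kernel and resampling scheme. Data augmentation is not.

## 3 Limits of Particle Filtering for Differential Privacy

In this section, we determine both minimax costs. Define

$$
W=\epsilon\sqrt n,\qquad \Gamma=\frac{W^k}{\alpha^2},\qquad \gamma=\frac{\Gamma}{n^{d/2}},
$$

$$
R=\Gamma\max\{1,\gamma^{-k/(d+k)}\}=\max\left\{\frac{(\epsilon\sqrt n)^k}{\alpha^2},\ \left(\frac{(n\epsilon)^k}{\alpha^2}\right)^{d/(d+k)}\right\}.
$$

The positive constants $c$ and $C$, and those implied by $\asymp$, depend only on $d$, $k$ and the exponent $\nu$ below.

**Theorem 1 (Minimax Cost).** *Fix $d,k\ge1$ and $\nu>0$. There is $\alpha_0=\alpha_0(d,k,\nu)>0$ such that, whenever $\epsilon\le1$ and $W^{-\nu}\le\alpha\le\alpha_0$, each of the two tasks satisfies*

$$
Q_{\rm fresh}\asymp R,\qquad Q_{\rm all}\asymp\frac{R}{\log^{k/2}(e+\gamma)}.
$$

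The hypothesis forces $W\ge\alpha_0^{-1/\nu}$, so $W$ is large. For fixed $\epsilon$ and $\alpha$, $\gamma$ has order $n^{(k-d)/2}$, which gives the first two rows of the table in Section 1.

### 3.1 Algorithm

We present one algorithm with two tunings. Given $\theta$, let $P_\tau$ be the kernel that replaces each record, independently with probability $\tau$, by a new draw from $f_\theta$.

**Algorithm 1 (Particle Filter with Partial Refreshment).**

*Input:* a depth $T\ge0$, a schedule $\epsilon_t=2^t\epsilon_0$ for $0\le t\le T$, pilot parameters $\beta\ge\epsilon_0$ and $J\ge0$, and an evaluation limit $Q$.

1. **Pilot.** Divide $\Theta$ into $\lceil n\beta\rceil^d$ congruent cubes. At the center of each, simulate and evaluate independent databases $y_0,\dots,y_J$. For $\theta$ in that cube, define the scores
$$
H(\theta)=\sum_{j=1}^Jr_\beta(y_j),\qquad G_t(\theta,x)=H(\theta)+4^{-k(T-t)}r_{\epsilon_t}(x).
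$$
Write $G_0(\theta)=G_0(\theta,y_0)$ and $U=\int G_0\,d\pi_0$.

2. Grow independent trees as follows until the limit $Q$ is reached. Discard an unfinished tree.
   - **Initialization.** Draw $\theta$ from $G_0\,d\pi_0/U$. Generation 1 is a single database $x\sim f_\theta^{\,n}$ with weight $w=1/G_0(\theta)$.
   - **Resampling and propagation.** For $t=1,\dots,T$, each $(x,w)$ in generation $t$ has a Poisson number of children with mean $wG_t(\theta,x)$. Each child is drawn independently from $P_{4^{-t}}(x,\cdot)$ and has weight $1/G_t(\theta,x)$.
   - **Rejection.** Keep each member $(x,w)$ of generation $T+1$ with probability $r_\epsilon(x)$.

*Output:* let $N$ be the number of finished trees, and let $A_i(\varphi)$ be the sum of $w\varphi(\theta,x)$ over the members kept in tree $i$. Return

$$
\hat{\mathbb E}[\varphi]=\frac{\sum_{i\le N}A_i(\varphi)}{\sum_{i\le N}A_i(1)},\qquad \hat c=\Big(\frac\epsilon2\Big)^k\frac UN\sum_{i\le N}A_i(1),
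$$

with an arbitrary value if a denominator vanishes.

As in DP-PF, the density of the data model is never evaluated. When $T=J=0$, the algorithm is fresh and has two parallelizable iterations, one at budget $\epsilon_0$ and one at budget $\epsilon$. Its first iteration uses a weighted grid where DP-PF uses accepted random particles.

### 3.2 Upper Bounds

**Theorem 2 (Cost of Algorithm 1).** *Assume A.1–A.4, $4/\sqrt n\le\epsilon\le1$ and $0<\alpha\le1$. Algorithm 1 solves both tasks with probability at least $2/3$ in each of the following cases.*

*(a) $T=J=0$, $\beta=\epsilon_0\le n^{-1/2}$, and*
$$
Q\ge\lceil n\epsilon_0\rceil^d+C(\epsilon/\epsilon_0)^k\alpha^{-2}.
$$

*(b) $T\ge1$, $p=4^T$ satisfies $e^{3p}\le W$, $\epsilon_0=n^{-1/2}$, $\beta=e^{3p}\epsilon_0$, $J=\lceil e^{2p}\rceil$, and*
$$
Q\ge C\big(n^{d/2}e^{(3d+2)p}+\Gamma p^{-k/2}\big).
$$

In (a), the rate-optimal first budget is

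$$
\epsilon_0=n^{-1/2}\min\{1,\gamma^{1/(d+k)}\}. \tag{2}
$$

It does not depend on the prior, the model, the statistic or the release.

In (b), refreshing a fraction $1/p$ of the records moves $S$ by at most about $\sqrt{n/p}$. The filter can therefore concentrate on databases within that distance of $s$, which saves a factor $p^{k/2}$. The danger is that related particles are all accepted together. Privacy yields a hypercontractive inequality that prevents this when the acceptance probability at $\theta$ is below $e^{-p}$. The score $H$ finds the parameters where it is larger.

### 3.3 Lower Bounds

Both lower bounds hold in one simple model.

**Example (Binary Attributes).** Let $\pi_0$ be uniform on $[0,1]^d$. A record is a pair $(u,z)$. The vector $u$ has independent $\mathrm{Bernoulli}(\theta_l)$ entries, and $z$ is an independent uniform covariate, which we identify with its sequence of binary digits. This model satisfies A.1 and A.2.

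**Theorem 3 (Lower Bounds).** *Assume the conditions of Theorem 1, and consider either task in the binary attributes model, with $\varphi=\theta_1$. Take any algorithm with at most $cR/\log^{k/2}(e+\gamma)$ evaluations, or any fresh algorithm with at most $cR$ evaluations. Then there is a statistic, symmetric in the records and of sensitivity at most 1, on which it succeeds with probability at most $1/2$. This holds even if the algorithm knows the model.*

The following count explains the rate. Most of the database space can be divided into about $(n/g)^de^{cn/g^2}$ cells at mutual Hamming distance $g$. The first factor comes from the parameter and the second from the randomness of the records. A statistic of sensitivity 1 can give these cells unrelated values in a ball of radius of order $g$. With about $(\epsilon g)^k/\alpha^2$ cells, about $\alpha^{-2}$ of them are compatible with a typical release, and a constant fraction of those must be found. Equating the two counts gives $Q_{\rm all}$.

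### 3.4 Schedules That Start at a Fixed Fraction of the Budget

The experiments of Chen, Sanghi and Awan start at $\epsilon/10$ or $\epsilon/2$. As $n$ grows, such a choice is costly even for a vector of counts.

**Proposition 4 (Cost of the First Iteration).** *In the binary attributes model, there is a vector of $k$ scaled counts, of sensitivity at most 1, with the following property. For every release, every $0<\beta\le1$, and every proposal on $\Theta$ with density at most $D$, the acceptance probability at budget $\beta$ is at most*
$$
D\,(3k/\beta)^k\,n^{-(k+\min\{d,k\})/2}.
$$

A Gaussian kernel of fixed scale, centered in $\Theta$ and restricted to $\Theta$, has bounded density. This gives the last row of the table. When $d=k$, the first iteration alone costs at least the square of the minimax order.

## 4 Discussion and Directions for Future Work

For a black-box statistic, the main available improvement to DP-PF is in the start of its schedule. Once the first budget is chosen as in (2), further fresh iterations, adaptive tempering and better kernels change the worst-case cost only by a constant. Reusing synthetic data gains exactly the factor $\log^{k/2}(e+\gamma)$, up to constants.

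Several restrictions matter. The lower bounds concern the worst statistic, so they do not rule out faster methods for sums or other known structure. The upper bounds need a release drawn from the model and a bounded parameter space, which excludes the unbounded priors used in the experiments on DP-PF. Theorem 2(b) needs a very large $W$, so it identifies the rate and is not a practical recommendation.

We have not determined the dependence on growing $d$ and $k$, the cost when $\epsilon\sqrt n$ is bounded, or the rates for non-additive mechanisms such as objective perturbation.

## Appendix A. Proofs and Technical Details

### A.1 Consequences of Bounded Sensitivity

Call $h:\mathcal X^n\to(0,\infty)$ *$\beta$-stable* if $h(x)\le e^\beta h(x')$ for all adjacent $x,x'$. The function $r_\beta$ is $\beta$-stable. Stability is preserved by mixtures and by averaging over some of the records.

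**Lemma 5.** *Let $0<\beta\le1$, let $h$ be $\beta$-stable, and let $P_\tau$ refresh records from $f$. Write $\mathbb E_f$ for expectation under $f^n$.*

*(a) For any record distribution $f'$, $\ \mathbb E_fh\le\exp\{2n\beta\,\mathrm{TV}(f,f')\}\,\mathbb E_{f'}h$.*

*(b) If $X\sim f^n$ and $X'\sim P_\tau(X,\cdot)$, then $\mathbb E\,e^{\beta\|S(X)-S(X')\|}\le2^ke^{n\tau\beta^2/2}$.*

*(c) If $h\le1$, then $\mathbb E_f(P_\tau h)^2\le(\mathbb E_fh)^{1+\tau/81}$.*

Part (a) is a version of a lemma of Karwa and Vadhan (2018). Part (c) is a small-set expansion inequality, and its proof uses the tensorization of Bonami (1970). For earlier functional inequalities that improve for log-Lipschitz functions, see Bobkov and Ledoux (1998) and Salez et al. (2023).

*Proof.* (a) For one record,
$$
\mathbb E_fh-\mathbb E_{f'}h\le\mathrm{TV}(f,f')(\sup h-\inf h)\le2\beta\,\mathrm{TV}(f,f')\,\mathbb E_{f'}h .
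$$
Change the law of the records one at a time.

(b) Condition on the set of refreshed positions, of size $m$, and on the other records. For $\sigma\in\{\pm1\}^k$, the variable $\langle\sigma,S(X)-S(X')\rangle$ is a mean-zero function of $2m$ independent records, with bounded differences 1. By the bounded differences inequality (McDiarmid, 1989), its moment generating function at $\beta$ is at most $e^{m\beta^2/4}$. Sum over $\sigma$, and use $\mathbb Ee^{m\beta^2/4}\le e^{n\tau\beta^2/2}$ for $m\sim\mathrm{Bin}(n,\tau)$.

(c) We show that $\|P_\tau h\|_{L^2}\le\|h\|_{L^q}$ for every 1-stable $h$, where $q=2-\tau/(2e^3)$.

First let $n=1$, normalize $\mathbb Eh=1$, and put $v=\operatorname{Var}h$. Then $h\le e$ and $1+v\le e$. For $u\in[1,2]$, let $F=h^u/\mathbb Eh^u$. Since $\mathbb Eh^u\ge1$ and $t\mapsto t^u$ is $ue$-Lipschitz on $[0,e]$,
$$
\frac{d}{du}\log\|h\|_{L^u}=\frac{\mathbb E[F\log F]}{u^2}\le\frac{\operatorname{Var}F}{u^2}\le e^2v .
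$$
Consequently,
$$
\log\frac{\|h\|_{L^2}}{\|h\|_{L^q}}\le\frac{\tau v}{2e}\le\frac12\log\frac{1+v}{1+(1-\tau)^2v}=\log\frac{\|h\|_{L^2}}{\|P_\tau h\|_{L^2}} .
$$

For general $n$, let $P'$ refresh records $2,\dots,n$. The case $n=1$, Minkowski's integral inequality and induction give, in turn,
$$
\|P_\tau h\|_{L^2}\le\Big\|\,\|P'h\|_{L^q(x_1)}\Big\|_{L^2(x_{2:n})}\le\Big\|\,\|P'h\|_{L^2(x_{2:n})}\Big\|_{L^q(x_1)}\le\|h\|_{L^q}.
$$
Finally, $h\le1$ implies $\|h\|_{L^q}^2\le(\mathbb Eh)^{2/q}$, and $2/q\ge1+\tau/81$. ∎

### A.2 Proof of Theorem 2

In both cases, $\epsilon_0\le n^{-1/2}$, $\epsilon_0\le\beta\le\epsilon$ and $4\epsilon_T\le\epsilon$. Write $r=r_\epsilon$.

**Step 1: moments of one tree.** Fix $s$ and the pilot, and write $\mathbb E_0$ for expectation given both. Define an auxiliary chain as follows. Draw $\theta\sim\pi_0$, let $X_0$ be the pilot database $y_0$ of its cube, and draw $X_{t+1}\sim P_{4^{-t}}(X_t,\cdot)$ for $0\le t\le T$. The first move refreshes every record, so $X_t\mid\theta\sim f_\theta^{\,n}$ for $t\ge1$. Abbreviate $G_t=G_t(\theta,X_t)$.

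The move from $X_t$ to $X_{T+1}$ is $P_{\tau_t}$, where $4^{-t}\le\tau_t\le\frac43 4^{-t}$. Put $h_t=(P_{\tau_t}r)(X_t)\le1$.

For $1\le t\le T+1$ and $F\ge0$,
$$
\mathbb E_0\sum_{(x,w)\text{ in generation }t}w\,F(\theta,x,w)=U^{-1}\,\mathbb E_0F(\theta,X_t,1/G_{t-1}). \tag{3}
$$
This holds for $t=1$ by the choice of the initial weight. It follows for larger $t$ by induction, because the expected total weight of a particle's children equals its own weight.

By (3), $\mathbb E_0A_i(\varphi)=U^{-1}\int\varphi r\,d\mu$, and the expected number of evaluations in a tree is $\kappa=U^{-1}\sum_{t=0}^T\mathbb E_0G_t$.

Expand $A_i(1)^2$ as a sum over ordered pairs of kept members. By (3), the diagonal pairs contribute $U^{-1}\mathbb E_0[r(X_{T+1})/G_T]$. Now consider the distinct pairs whose last common ancestor is $(x,w)$ in generation $t$. By the second factorial moment of the Poisson distribution, their conditional expected contribution is $w^2(P_{\tau_t}r)(x)^2$. Applying (3) and the Markov property gives
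$$
U\,\mathbb E_0A_i(1)^2=\mathbb E_0[r(X_{T+1})\,\Xi],\qquad \Xi=\frac1{G_T}+\sum_{t=1}^T\frac{h_t}{G_{t-1}} .
$$

Let $\sigma^2=\mathbb E_0(UA_i(1)/Z)^2$, which is at least 1. We obtain
$$
\kappa\sigma^2=\mathcal C\,\mathcal V,\qquad \mathcal C=\frac1Z\sum_{t=0}^T\mathbb E_0G_t,\qquad \mathcal V=\frac1Z\,\mathbb E_0[r(X_{T+1})\,\Xi]. \tag{4}
$$

**Step 2: the mean of $\mathcal C$.** The release has density $(\epsilon/2)^kZ$. Hence, for any random database $y$ independent of $s$ and any $b>0$,
$$
\mathbb E\,\frac{r_b(y)}Z=\Big(\frac\epsilon2\Big)^k\,\mathbb E\int e^{-b\|s-S(y)\|}\,ds=\Big(\frac\epsilon b\Big)^k .
$$
The pilot databases and the auxiliary chain are generated independently of $s$. Summing over the scores gives
$$
\mathbb E\,\mathcal C\le(T+1)J(\epsilon/\beta)^k+2(\epsilon/\epsilon_T)^k. \tag{5}
$$

**Step 3: the mean of $\mathcal V$ is bounded.** The same cancellation gives $\mathbb E\mathcal V=\tilde{\mathbb E}\,\Xi$. Under $\tilde{\mathbb E}$, we first generate the pilot and the chain, and then set $s=S(X_{T+1})+\xi$ with independent Laplace noise. We claim that
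$$
\tilde{\mathbb E}\,r_{\epsilon_t}(X_t)^{-2}\le C\qquad(0\le t\le T). \tag{6}
$$

The left side is at most $\mathbb Ee^{2\epsilon_t\|\xi\|}\cdot\mathbb Ee^{2\epsilon_t\|S(X_{T+1})-S(X_t)\|}$. The first factor is at most $2^k$. For $t\ge1$, the second is bounded by Lemma 5(b), since $n\tau_t\epsilon_t^2\le4/3$.

For $t=0$, the databases $X_0$ and $X_{T+1}$ are independent given $\theta$. Their record distributions are within $d/(2n\beta)$ in total variation. Lemma 5(a) lets us replace the law of $X_0$ by $f_\theta^{\,n}$ at the price of a factor $e^{2d}$. Lemma 5(b) with $\tau=1$ then proves (6).

Since $G_T\ge r_{\epsilon_T}(X_T)$, (6) gives $\tilde{\mathbb E}[1/G_T]\le C$. This completes the step in case (a).

In case (b), let $L=\mathbb E_{f_\theta}r$, a function of $(\theta,s)$, and put $H_0=e^{p-d}/2$. There are two possibilities.

- *Suppose $L\le e^{-p}$.* Given $(\theta,s)$, the law of the chain is reweighted by $r(X_{T+1})/L$. By Lemma 5(c),
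$$
\tilde{\mathbb E}[h_t\mid\theta,s]=\frac{\mathbb E_{f_\theta}(P_{\tau_t}r)^2}{L}\le L^{\tau_t/81}\le\exp(-4^{T-t}/81).
$$
- *Suppose $L>e^{-p}$.* The pilot databases are independent of $(\theta,s)$, so $H$ is conditionally a sum of $J$ independent variables in $[0,1]$. By Lemma 5(a) and $r_\beta\ge r$, its mean is at least $Je^{-d}L\ge2H_0$. Its variance is at most its mean, so Chebyshev's inequality bounds the conditional probability of $H<H_0$ by $2/H_0$.

Since $p\ge4^{T-t}$, the two bounds give $\tilde{\mathbb E}[h_t\mathbf 1\{H<H_0\}]\le C\exp(-4^{T-t}/81)$.

When $H\ge H_0$, we have $G_{t-1}\ge H_0$. Otherwise we use the other summand of $G_{t-1}$, together with Cauchy–Schwarz, $h_t^2\le h_t$ and (6). This yields
$$
\tilde{\mathbb E}\,\frac{h_t}{G_{t-1}}\le\frac1{H_0}+C\,4^{k(T-t+1)}\exp(-4^{T-t}/162).
$$
The sum over $1\le t\le T$ is bounded uniformly in $T$. Thus $\mathbb E\mathcal V\le C$.

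**Step 4: accuracy and cost.** With probability at least $0.9$, both $\mathcal C\le20\,\mathbb E\mathcal C$ and $\mathcal V\le20\,\mathbb E\mathcal V$. Fix such a release and pilot, and let $N_0=\lceil100\sigma^2/\alpha^2\rceil$.

The variables $UA_i(1)/Z-1$ and $UA_i(\varphi-\mathbb E[\varphi\mid s])/Z$ have mean zero and variance at most $\sigma^2$. Sample means of independent copies form a reverse martingale. By Doob's inequality, each of the two sample means exceeds $\alpha/2$ in absolute value for some $N\ge N_0$ with probability at most $0.04$. Outside these events, both outputs have the required accuracy for every $N\ge N_0$.

By Markov's inequality and (4), with probability at least $0.9$ the first $N_0$ trees use at most
$$
10N_0\kappa\le1010\,\mathcal C\mathcal V\alpha^{-2}\le C\alpha^{-2}\,\mathbb E\mathcal C
$$
evaluations. The total failure probability is therefore at most $0.28$ whenever
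$$
Q\ge(J+1)\lceil n\beta\rceil^d+C\alpha^{-2}\,\mathbb E\mathcal C .
$$

Case (a) follows from (5). In case (b), the pilot costs at most $Cn^{d/2}e^{(3d+2)p}$, and (5) gives
$$
\mathbb E\mathcal C\le2(T+1)e^{-p}W^k+2W^kp^{-k/2}\le CW^kp^{-k/2}. \qquad ∎
$$

### A.3 Proof of Theorem 3

We work in the binary attributes model. By decreasing $\alpha_0$, we may assume that $W$ and $1/\alpha$ exceed any given constant.

Let $B=\sum_iu_i$. Let $Y\in\mathbb Z^k$ contain the sums over records of the first $k$ digits of $z$, and let $V\in\mathbb Z^K$ contain the sums of the next $K$ digits. Under $\mu$, these vectors are independent. The vector $B$ is uniform on $\{0,\dots,n\}^d$, and the entries of $Y$ and $V$ are independent $\mathrm{Bin}(n,1/2)$ variables. Also, $\mathbb E[\theta_1\mid x]=(B_1+1)/(n+2)$.

**Lemma 6 (Separated Cells).** *There is $c_1\in(0,1)$ with the following property. Let the integers $g\ge1$, $I\ge40$ and $K\ge1$ satisfy $gI\le c_1n$, and either $K=1$ or $g^2\log(eK)\le c_1n$. Put $M=I^dK$. Then there are functions $\chi_1,\dots,\chi_M$ of $(B,V)$, with values in $[0,1]$, such that:*

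*(a) they have disjoint supports and sensitivity at most $1/g$;*

*(b) $\mu(\chi_j=1)\ge0.9/M$ and $\mu(\chi_j>0)\le1/M$;*

*(c) for every real $a$, there are at least $3M/4$ indices $j$ for which $\mathbb E[\theta_1\mid x]-a$ has constant sign and absolute value at least $1/20$ on $\{\chi_j>0\}$.*

*Proof.* For an integer interval $E$, define the cutoff
$$
\phi_E(y)=\min\{1,\operatorname{dist}(y,\mathbb Z\setminus E)/g\}.
$$
Take $I$ consecutive intervals in $\{0,\dots,n\}$, each with $\lfloor(n+1)/I\rfloor$ points. For each of them, $\mu(\phi_E(B_l)>0)\le1/I$ and $\mu(\phi_E(B_l)=1)\ge(1-3c_1)/I$.

If $K=1$, put $\phi'_1=1$. Otherwise put
$$
\phi'_l=\min\Big\{1,\ \frac{(V_l-\max_{l'\ne l}V_{l'})_+}{2g}\Big\}.
$$
These functions have disjoint supports, each of probability at most $1/K$.

To bound $\mu(\phi'_1=1)$ from below, let $b$ be the $\mathrm{Bin}(n,1/2)$ mass function and let $t=\sqrt{n\log(100K)/2}$. Hoeffding's inequality gives $\mu(V_1>n/2+t)\le1/(100K)$. For small $c_1$ and $0\le y\le n/2+t$, the identity $b(y+1)/b(y)=(n-y)/(y+1)$ gives
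$$
\frac{b(y+2g)}{b(y)}\ge1-\frac{4g(2t+4g+1)}n\ge0.99 .
$$
Conditioning on $V_*=\max_{l\ge2}V_l$, and using $\mu(V_1\ge V_*)\ge1/K$, we obtain
$$
\mu(\phi'_1=1)\ge0.99\,\mu(V_*\le V_1\le n/2+t)\ge0.98/K .
$$

Let the $\chi_j$ be the functions $\min\{\phi_{E_1}(B_1),\dots,\phi_{E_d}(B_d),\phi'_l\}$. Part (a) is immediate, and (b) follows from independence when $c_1$ is small.

For (c), the map $y\mapsto(y+1)/(n+2)$ sends the $I$ intervals to disjoint intervals whose left endpoints are at least $1/(2I)$ apart. At most $I/5+2\le I/4$ of them meet $(a-1/20,a+1/20)$. ∎

**The random statistic.** Put $\rho=g/4$, $\lambda=\epsilon\rho$ and $m=M\lambda^{-k}$. Draw independent *labels* $\ell_{bj}$ uniformly from the ball $\{\|\ell\|\le\rho\}$ in $\mathbb R^k$, and define
$$
S(x)=S_0(Y)+\sum_b\sum_{j=1}^M\ell_{bj}\min\{\omega_b(Y),\chi_j(x)\}.
$$
We call $\{\omega_b>0\}$ a *box* and $\{\omega_b>0,\chi_j>0\}$ a *cell*. There are two constructions.

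- **Construction I.** There is one box, with $\omega_b\equiv1$, and $S_0\equiv0$.
- **Construction II.** We take $g=\lceil4\lambda_0/\epsilon\rceil$, where $\lambda_0$ is the constant in Lemma 7. The boxes tile $\mathbb Z^k$ by cubes $E_1\times\dots\times E_k$ of side $100kg$. We set $\omega_b(Y)=\min_l\phi_{E_l}(Y_l)$ and $S_0(Y)=Y/(100k^2g\epsilon)$.

In both, $S_0$ has sensitivity at most $1/2$ and varies by at most $1/\epsilon$ within a box. Changing one record alters at most two terms of the sum, each by at most $1/4$. Hence $S$ has sensitivity at most 1. It is also symmetric in the records.

We use the Kolmogorov–Rogozin inequality (Rogozin, 1961). Write $\mathcal Q(\zeta;t)=\sup_a\mathbb P(a\le\zeta\le a+t)$. For independent real variables $\zeta_j$ and $t,t_0>0$,
$$
\mathcal Q\Big(\sum_j\zeta_j;t\Big)\le C\Big(1+\frac t{t_0}\Big)\Big(\sum_j\big[1-\mathcal Q(\zeta_j;t_0)\big]\Big)^{-1/2}, \tag{7}
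$$
where $C$ is absolute.

**Lemma 7 (Unseen Labels).** *There are constants $\lambda_0,m_0\ge1$ and $c_2\in(0,1]$ such that the following holds if $\lambda\ge\lambda_0$, $m_0\le m\le c_2\alpha^{-2}$, and $W$ is sufficiently large. Averaged over the labels, the success probability in either task is at most $1/2$ for*

- *every algorithm with at most $M/4$ evaluations in Construction I, and*
- *every fresh algorithm with at most $c_2MW^k$ evaluations in Construction II.*

*Proof.* Let $x^*$ be the confidential database and $b$ its box. Put $q=\mu(\omega_b>0)$ and $s'=s-S_0(Y(x^*))$.

**Step 1: a typical release.** In Construction II, call a box *central* if it meets $[n/2-2k\sqrt n,\,n/2+2k\sqrt n]^k$. By Hoeffding's inequality, $Y$ lies in a central box with probability at least $0.99$. Boxes have side of order $\sqrt n/W$. By the de Moivre–Laplace local limit theorem, for large $W$, each central box has probability $\asymp W^{-k}$, and $\omega_b=1$ on at least a fraction $0.97$ of its mass. In Construction I, call the only box central.

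Let $\mathcal E_0$ be the event that $b$ is central, that $\omega_b=\chi_j=1$ at $x^*$ for some $j$, and that
$$
\rho/8\le\|s'\|\le\rho-1/\epsilon . \tag{8}
$$
Given the first two conditions, $s'$ is a uniform label plus $\xi$. The probability of (8) then tends to $1-8^{-k}$ as $\lambda\to\infty$. Choose $\lambda_0$ so that this probability is at least $0.85$ and $e^{2-\lambda/8}\le0.001$ for all $\lambda\ge\lambda_0$. Then $\mathbb P(\mathcal E_0)\ge0.95\cdot0.9\cdot0.85>0.72$.

Let $\mathcal E$ be the event that $\mathcal E_0$ holds and at most $M/4$ evaluations fall in box $b$. In Construction I, the extra condition is automatic. In Construction II, each fresh database falls in box $b$ with probability $q$, whichever $\theta$ is chosen, and $q\le CW^{-k}$ on $\mathcal E_0$. For small $c_2$, Markov's inequality gives $\mathbb P(\mathcal E)\ge0.7$.

**Step 2: the normalizing constant.** We show that
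$$
\mathbb P(\mathcal E_0,\ Z>\bar Z)\le0.01,\qquad\text{where }\bar Z=Cq\lambda^{-k}. \tag{9}
$$

In Construction II, $\lambda$ is bounded by a constant, and each value of $Y$ has probability at most $n^{-k/2}$. Hence $Z\le e^\lambda\int e^{-\epsilon\|s-S_0(Y)\|}d\mu\le CW^{-k}$, which proves (9).

In Construction I, condition on $x^*$, its label and $\xi$, and assume $\mathcal E_0$. The cell of $x^*$ contributes at most $1/M\le\lambda^{-k}$ to $Z$. At any database outside that cell, $S=\chi\ell$ for a fixed $\chi\in[0,1]$ and an independent uniform label $\ell$. If $\chi\le1/16$, then (8) gives $r_\epsilon\le e^{-\lambda/16}$. Otherwise $\chi\ell$ has density at most $C\rho^{-k}$, so $r_\epsilon$ has mean at most $C\lambda^{-k}$. Thus $Z$ has conditional mean at most $C\lambda^{-k}$, and Markov's inequality proves (9).

**Step 3: what the algorithm has seen.** Let $\mathcal F$ be generated by $x^*$, $\xi$, all randomness of the algorithm and its simulations, and the following labels:

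- the labels outside box $b$;
- the label of the cell containing $x^*$;
- the labels of all cells containing an evaluated database.

The release and each evaluation depend on at most one label, whose index is determined before that label is read. Therefore the output is $\mathcal F$-measurable, and the remaining *unseen* labels are independent and uniform given $\mathcal F$.

For the posterior task, we may assume that the output $a$ lies in $[0,1]$. Put $\psi(x)=\mathbb E[\theta_1\mid x]-a$, so that $\int\psi r_\epsilon\,d\mu=Z(\mathbb E[\theta_1\mid s]-a)$. For the evidence task, put $\psi=1$. In either case, success together with $Z\le\bar Z$ forces $\int\psi r_\epsilon\,d\mu$ into an $\mathcal F$-measurable interval of length $2\alpha\bar Z$.

This integral is an $\mathcal F$-measurable term plus the sum, over unseen cells, of the conditionally independent variables
$$
\zeta_j=\int_{\{\omega_b>0,\ \chi_j>0\}}\psi\,r_\epsilon\,d\mu .
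$$

**Step 4: anti-concentration.** On $\mathcal E$, Lemma 6(c) leaves at least $3M/4-M/4-1\ge M/4$ unseen cells on which $\psi$ has constant sign and $1/20\le|\psi|\le1$. For each such cell, consider two events. By (8), each has probability $\lambda^{-k}$.

- If $\|\ell_{bj}-s'\|\le1/\epsilon$, then $r_\epsilon\ge e^{-2}$ wherever $\omega_b=\chi_j=1$. Hence $|\zeta_j|\ge0.003\,q/M$.
- If $\|\ell_{bj}\|\le1/\epsilon$, then $r_\epsilon\le e^{2-\lambda/8}$ on the whole cell. Hence $|\zeta_j|\le0.001\,q/M$.

With $t_0=0.001\,q/M$, it follows that $\mathcal Q(\zeta_j;t_0)\le1-\lambda^{-k}$ given $\mathcal F$. By (7), on $\mathcal E$,
$$
\mathbb P(\text{success},\ Z\le\bar Z\mid\mathcal F)\le\frac{C(1+\alpha m)}{\sqrt m}\le C\big(m_0^{-1/2}+c_2^{1/2}\big).
$$
Choose $m_0$ and $c_2$ to make this at most $0.1$. The success probability is then at most $0.3+0.01+0.1<1/2$. ∎

**Choice of parameters for general algorithms.** Define
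$$
g_*=\begin{cases}\sqrt n\,\gamma^{-1/(d+k)},&\gamma\le1,\\ \sqrt{n/\log(e+\gamma)},&\gamma>1,\end{cases}
$$
$$
g=\lfloor c_1g_*/2\rfloor,\qquad I_*=\lfloor c_1n/g\rfloor,\qquad \bar M=c_2\lambda^k\alpha^{-2}.
$$
We have $n^{-d/2}\le\gamma\le W^{k+2\nu}$ and $n\ge W^2$. Hence $\epsilon g_*$ and $n/g_*$ both tend to infinity with $W$. In particular, $\lambda\ge\lambda_0$, $I_*\ge40$ and $\bar M\ge40^d$.

If $\bar M\le I_*^d$, take $I=\lfloor\bar M^{1/d}\rfloor$ and $K=1$. Otherwise take $I=I_*$ and $K=\lfloor\bar M/I_*^d\rfloor$. In both cases $2^{-d}\bar M\le M\le\bar M$, so $m_0\le m\le c_2\alpha^{-2}$ when $\alpha_0$ is small. Moreover,
$$
\bar M/I_*^d\le(2/c_1)^d\,\gamma\,(g/\sqrt n)^{d+k}\le\max\{1,\gamma\}.
$$
So $K\ge2$ only if $\gamma>1$, and then $g^2\log(eK)\le g^2\log(e\gamma)\le c_1n$. Lemmas 6 and 7 therefore apply to Construction I, with
$$
M\asymp\Gamma\,(g_*/\sqrt n)^k\asymp R/\log^{k/2}(e+\gamma).
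$$

**Choice of parameters for fresh algorithms.** If $\gamma\le1$, the preceding bound already has order $R$. If $\gamma>1$, use Construction II with $I=40$ and $K=\lfloor c_2\lambda^k\alpha^{-2}/40^d\rfloor$. For large $W$, we have $gI\le c_1n$ and
$$
g^2\log(eK)\le CnW^{-2}\log W\le c_1n .
$$
Also $m_0\le m\le c_2\alpha^{-2}$ and $M\asymp\alpha^{-2}$. Lemma 7 gives a lower bound of order $MW^k\asymp\Gamma=R$.

In each case, some fixed choice of labels has success probability no larger than the average. This proves Theorem 3. ∎

### A.4 Proofs of Theorem 1 and Proposition 4

*Proof of Theorem 1.* Theorem 3 gives both lower bounds. Substituting (2) into Theorem 2(a) gives $Q_{\rm all}\le Q_{\rm fresh}\le CR$.

It remains to gain the logarithmic factor when $\gamma$ exceeds a large constant, in which case $R=\Gamma$. Let $p\ge4$ be the largest power of 4 not exceeding
$$
\frac{\log\gamma}{3(d+k+2\nu)} .
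$$
Since $\gamma\le W^{k+2\nu}$, we have $e^{3p}\le W$. Since $e^{(3d+3)p}\le\gamma$, we have $n^{d/2}e^{(3d+2)p}\le\Gamma e^{-p}$. Theorem 2(b) now gives
$$
Q_{\rm all}\le C\,\Gamma p^{-k/2}\le CR/\log^{k/2}(e+\gamma). \qquad ∎
$$

*Proof of Proposition 4.* Let $a=\min\{d,k\}$ and $S=(B_1,\dots,B_a,Y_1,\dots,Y_{k-a})/k$, which has sensitivity at most 1. Under the proposal, each value of $S$ has probability at most $Dn^{-a}n^{-(k-a)/2}$. Multiplying by
$$
\sum_{y\in\mathbb Z^k/k}e^{-\beta\|s-y\|}\le(1+2k/\beta)^k\le(3k/\beta)^k
$$
gives the claim. ∎
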